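# Tight Bounds for Locally Private Sparse Covariance Estimation: Large Privacy Budgets and the Value of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax squared spectral error of sparse covariance estimation from $n$ records in the unit ball under $\epsilon$-local differential privacy. The result covers every dimension, every sparsity level and every $0<\epsilon\le\log n$, for non-interactive, sequentially interactive and fully interactive protocols. It answers two questions of Wang and Xu and corrects the range of their lower bound. For large $\epsilon$, the non-interactive and interactive rates differ, and their ratio can be as large as $e^\epsilon=n^{1/15}$. The lower bounds come from a **Private Sparsification Lemma**, which turns dense hard instances into sparse ones.

*Keywords:* Local Differential Privacy, Covariance Matrix Estimation, Interactive Protocols

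## 1. Introduction

Covariance matrices of medical or behavioral data are often both large and sensitive. Sparsity is the usual response to their size. Local differential privacy (LDP) protects the records by having each user randomize her own data before it is collected.

Suppose that the covariance matrix is $p\times p$, with at most $s$ nonzero off-diagonal entries per row. Wang and Xu gave a thresholding estimator with squared spectral error $O(s^2\log p/(n\epsilon^2))$ [2]. In [1, Theorem 4] they stated a matching lower bound for non-interactive protocols with $\epsilon\le(\ln 2)/2$. They left both restrictions as open problems.

*What is the optimal error when users may interact, and when $\epsilon$ is large?*

The answer involves two noise levels,
$$\sigma^2=\frac1{n\min\{\epsilon,1\}^2},\qquad \tau^2=e^{-\epsilon}\sigma^2,$$
and two rates,
$$\psi_{\rm N}=1\wedge\Big[s\sigma^2+\min\{p\sigma^2,\ s^2\tau^2,\ \sigma\sqrt{s\tau}\}\Big],$$
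$$\psi_{\rm I}=1\wedge\Big[s\sigma^2+\min\{p\sigma^2,\ s^{3/2}\sigma\tau,\ \sigma\sqrt{s\tau}\}+\min\{p\tau^2,\ s^2\tau^2,\ \tau\sqrt{s\tau}\}\Big].$$
Our contributions hold for all $1\le s<p$ and $0<\epsilon\le\log n$, up to powers of $\log(np)$.

1. The non-interactive minimax risk is $\psi_{\rm N}$. The sequentially interactive and fully interactive risks are both $\psi_{\rm I}$ (Theorems 2 and 3).
2. Interaction can reduce the risk polynomially, for example from $n^{-2/3}$ to $n^{-11/15}$. The gain is never more than $e^\epsilon$, so it cannot be seen in the regime of [1] (Corollary 1).
3. We give a general reduction for lower bounds (Theorem 1). It cancels most entries of a dense covariance matrix by a perturbation about which no private protocol can learn anything useful.

## 2. Related Work

The non-private rates are due to Cai and Zhou [3]. The closest private works are [1, 2], and Remark 1 compares our results with [1]. Kumar et al. [4] and Zhang [5] study sub-Gaussian data in the central model. Lemma 6 uses an idea from [5], related to the matrix sparsification of Achlioptas and McSherry [6]: inspect an entry with probability quadratic in the scale, and bound the fluctuations by matrix concentration.

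Duchi, Jordan and Wainwright [7] developed minimax theory under LDP. Duchi and Rogers [8] and Barnes, Chen and Özgür [9] treated large $\epsilon$ and full interaction. Lemma 3 follows the Fisher information method of [9]. Moment matching is classical in functional estimation [10], and Issartel [11] brought it to non-interactive and sequential LDP with $\epsilon<1$. Lemma 1 is a bound of that kind for full interaction and large $\epsilon$.

Interaction is known to help greatly in some learning problems [12, 13], and by a logarithmic factor in sparse mean estimation [14]. Our interactive estimator combines matrix multiplicative weights [15], noisy power iteration [16] and a constraint of Dantzig selector type [17].

## 3. Preliminaries

**Notation.** Throughout, $1\le s<p$, $0<\epsilon\le\log n$ and $\epsilon_0=\min\{\epsilon,1\}$. Let $L=\lceil C_0\log(np)\rceil$ for a large absolute constant $C_0$. The letters $c,C$ denote absolute constants. We write $A\lesssim B$ if $A\le L^CB$.

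An event holds *w.h.p.* if it fails with probability at most $(np)^Ce^{-cL}$. We call such probabilities negligible, and choose $C_0$ so that they are below $(np)^{-10}\le\tau^2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\circ$ denotes the entrywise product.

### 3.1. Protocols and Private Minimax Risk

Let $\mathcal P(s)$ consist of the distributions on the unit ball of $\mathbb R^p$ for which $\Sigma=\mathbb EXX^T$ has at most $s$ nonzero off-diagonal entries per row. Our upper bounds do not need $\mathbb EX=0$. Our hard distributions are symmetric, and hence centered.

Each of $n$ users holds an independent record. All protocols may use public randomness. In a *fully interactive* protocol, users may speak repeatedly. Given the records, the transcript $Z$ has a density of the form $\prod_iq_i(z,x_i)$ (see [9]), and $\epsilon$-LDP means
$$q_i(z,x)\le e^\epsilon q_i(z,x')\quad\text{for all }i,z,x,x'.\tag{1}$$
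In a *sequential* protocol each user speaks once. In a *non-interactive* protocol, moreover, no user sees the other messages. The risks $\mathcal M^{\rm Full}\le\mathcal M^{\rm Int}\le\mathcal M^{\rm Nint}$ are the values of
$$\inf_{\text{protocol},\,\hat\Sigma}\ \sup_{P\in\mathcal P(s)}\mathbb E\|\hat\Sigma-\Sigma\|^2$$
over these three classes. Rescaling an estimator so that $\|\hat\Sigma\|\le1$ at most doubles its error.

### 3.2. Classical Tools

*Matrix Bernstein* [18]. Consider independent centered matrices $A_i$ of size at most $p\times p$ and norm at most $a$. If $\|\sum\mathbb EA_iA_i^T\|$ and $\|\sum\mathbb EA_i^TA_i\|$ are at most $v$, then $\|\sum A_i\|\le C(\sqrt{vL}+aL)$ w.h.p.

*Van Trees* [19]. Let $\theta\in[-\gamma,\gamma]^m$ have independent coordinates with density $\gamma^{-1}\cos^2(\pi t/2\gamma)$. In a regular model whose Fisher information has trace at most $\mathcal I$,
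$$\mathbb E\|\hat\theta-\theta\|^2\ge \frac{m^2}{\mathcal I+m\pi^2/\gamma^2}.\tag{2}$$

*Gaussian designs* ([20, Theorem 1], after rescaling coordinates). Let $G$ have $T$ independent $N(0,\Psi/T)$ columns of dimension at most $p$. With probability at least $1-Ce^{-cT}$, every $v$ satisfies
$$\|\Psi^{1/2}v\|\le4\|G^Tv\|+C\sqrt{\frac{\log p}T}\sum_j\Psi_{jj}^{1/2}|v_j|.\tag{3}$$

## 4. Private Sparsification Lemma

We first show that a private protocol sees a probability mass below $\tau/2$ only through its low moments.

**Lemma 1.** *Let $P,\mu,\mu'$ be distributions such that $P_w=P+w(\mu-\mu')$ is a distribution for $w\in[0,\tau/2]$. Draw $w$ from a prior on this interval, and run an $\epsilon$-LDP protocol on records from $P_w$. Two priors with the same first $L$ moments give transcript laws within total variation $2^{1-L}$.*

*Proof.* Let $m_i,\alpha_i,\alpha_i'$ be the integrals of $q_i(z,\cdot)$ against $P,\mu,\mu'$. Given $w$, the transcript density is the polynomial
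$$F_z(w)=\prod_i\big(m_i+w(\alpha_i-\alpha_i')\big)=\sum_kc_k(z)w^k.$$
Put $\kappa=(e^\epsilon-1)^2/(e^\epsilon+1)$, so that $n\kappa\tau^2\le1$. By (1), $|\alpha_i-\alpha_i'|$ is at most $(e^\epsilon-1)m_i$ and at most $\frac{e^\epsilon-1}{e^\epsilon+1}(\alpha_i+\alpha_i')$. For complex $w$ with $|w|=\tau$, the inequality $\sqrt{1+t}\le1+t/2$ therefore gives
$$|m_i+w(\alpha_i-\alpha_i')|\le m_i+\operatorname{Re}(w)(\alpha_i-\alpha_i')+\tfrac12\kappa\tau^2(\alpha_i+\alpha_i').$$
The right side is the integral of $q_i(z,\cdot)$ against a fixed signed measure of total mass $1+\kappa\tau^2$. Hence $\int|F_z(w)|\,dz\le(1+\kappa\tau^2)^n\le e$.

Cauchy's formula now yields $\int|c_k(z)|\,dz\le e\tau^{-k}$. The terms with $k\le L$ cancel between the two priors, so the distance is at most $\frac e2\sum_{k>L}2^{-k}$. ∎

**Lemma 2.** *Let $a=\tau/2$, $\ell\ge0$ and $\delta=16L^3\ell/\tau\le1$. There are laws $\nu_y$ on $[0,a]$, indexed by $y\in[0,2\ell]$, with $\nu_y(\{y\})\ge1-\delta$. For $1\le k\le L$, the $k$-th moment of $\nu_y$ does not depend on $y$ and is at most $\delta a^k$.*

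*Proof.* Choose $x_0,\dots,x_L\in[0,a]$ to maximize the absolute Vandermonde determinant. Their Lagrange polynomials $l_j$ are then bounded by $1$ on $[0,a]$. Markov's polynomial inequality gives $|l_j'|\le2L^2/a$ there. Thus $c_j=l_j(y)-l_j(0)$ satisfies $|c_j|\le\delta/(L+1)$. Writing $[x]$ for a point mass, set
$$\nu_y=(1-\delta)[y]+\sum_{j=0}^L\Big(\frac{\delta}{L+1}-(1-\delta)c_j\Big)[x_j].$$
The weights are nonnegative. By interpolation, every polynomial $f$ of degree at most $L$ has
$$\int f\,d\nu_y=(1-\delta)f(0)+\frac\delta{L+1}\sum_jf(x_j).$$
Taking $f(x)=x^k$ for $0\le k\le L$ finishes the proof. ∎

**Theorem 1 (Private Sparsification Lemma).** *Assume $s\ge L$ and $\tau\le1/L$. Let $\{P_\theta\}$ be symmetric distributions on the unit ball, with covariances $\Sigma(\theta)$ and a prior on $\theta$. Let $\mathcal G$ be a graph on $[p]$ of maximum degree at most $s/2$. Suppose that $|\Sigma_{ij}(\theta)|\le\ell_{ij}$ for all $\theta$ and all non-adjacent $i\ne j$, where $\ell$ is symmetric and nonnegative with*
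$$\max_i\sum_j\ell_{ij}\le s\tau/L^4,\qquad\sum_{i,j}\ell_{ij}\le1/L^4.\tag{4}$$
*In each of the three protocol classes, the optimal Bayes risk $\mathcal B$ for $\Sigma(\theta)$ and the minimax risk $\mathcal M$ satisfy $\mathcal B\le C(\mathcal M+Ls\tau^2)$.*

*Proof.* For a pair $e=\{i,j\}$, put $\delta_e=16L^3\ell_e/\tau$. Call $e$ *treated* if $e\notin\mathcal G$ and $\delta_e\le1$. Let $v_e^\pm=(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, and let $\mu_e^\pm$ be uniform on $\{v_e^\pm,-v_e^\pm\}$.

For treated pairs, draw independent weights $w_e\sim\nu_{y_e}$ from Lemma 2, with $\ell=\ell_e$ and $y_e=\ell_e-\Sigma_e(\theta)$. Define
$$P_{\theta,w}=\tfrac12P_\theta+\sum_e(w_e\mu_e^++\ell_e\mu_e^-)+\Big(\tfrac12-\sum_e(w_e+\ell_e)\Big)[0].$$
If the last coefficient is negative, put $P_{\theta,w}=[0]$ instead. We have $w_e\le1/L$ and $\mathbb E\sum w_e\le8/L$. Chernoff's bound gives $\sum w_e\le1/4$ w.h.p., whatever the values $y_e$ are.

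*Sparsity.* The covariance of $P_{\theta,w}$ is $\frac12\Sigma(\theta)+H$, where
$$H=\sum_e\big(w_ev_e^+v_e^{+T}+\ell_ev_e^-v_e^{-T}\big).$$
A treated entry equals $(w_e-y_e)/2$, so it is nonzero with probability at most $\delta_e$. The same bound holds trivially when $\delta_e>1$. Since $\sum_j\delta_{ij}\le16s/L$ and $s\ge L$, w.h.p. each row has at most $s/2$ nonzero off-diagonal entries outside $\mathcal G$. Hence $P_{\theta,w}\in\mathcal P(s)$ w.h.p.

*Recovery.* The matrix $\mathbb EH$ does not depend on $\theta$. Matrix Bernstein gives $\|H-\mathbb EH\|\le C\tau\sqrt{sL}$ w.h.p. Take a nearly minimax protocol, with its estimator rescaled so that $\|\hat\Sigma\|\le1$. Then $2(\hat\Sigma-\mathbb EH)$ estimates $\Sigma(\theta)$ with risk at most $C(\mathcal M+Ls\tau^2)$.

*Simulation.* Replace $\nu_{y_e}$ by $\nu_0$, one pair at a time. At each step condition on the other weights, which sum to at most $1/4$ w.h.p., and apply Lemma 1. The total change in the transcript law is negligible. The loss is bounded, so the change in risk is negligible too.

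Now $w$ is independent of $\theta$ and can be drawn publicly. A user with a record from $P_\theta$ can produce one from $P_{\theta,w}$ on her own. This preserves privacy and the protocol class, and proves the bound on $\mathcal B$. ∎

## 5. Lower Bounds for Private Sparse Covariance Estimation

We apply Theorem 1 to two dense families. Both use $d+m\le p$ coordinates. The subscripts $1$ and $2$ refer to the first $d$ and the next $m$ coordinates.

**Lemma 3.** *Let $d=Kh$, where $K$ is a power of two. Let $0<\rho\le\max\{\sigma/\sqrt K,\tau\}$ and $K\rho\sqrt m\le1$. There is a family of symmetric distributions on the unit ball with fully interactive Bayes risk $\gtrsim m\rho^2$ such that:*

- *$\Sigma_{11}$ is a fixed block diagonal matrix with blocks of size $h$;*
- *the entries of $\Sigma_{21}$ are at most $\rho/\sqrt d$ in absolute value;*
- *the off-diagonal entries of $\Sigma_{22}$ are at most $K\rho^2$ in absolute value.*

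*Proof.* Take the rows of a $K\times K$ Hadamard matrix, repeat each entry $h$ times, and normalize. This gives unit vectors $u_1,\dots,u_K\in\mathbb R^d$. Let $\gamma=K\rho\sqrt m/2\le1/2$, and give $\theta$ the prior in (2).

To generate a record, choose $k\in[K]$ and a sign uniformly. If $k\ne1$, output $\pm(u_k,0)/\sqrt2$. If $k=1$, output $\pm(u_1,y/\sqrt m)/\sqrt2$, where $y\in\{\pm1\}^m$ has independent coordinates and mean $\theta$. Then
$$\Sigma_{11}=\frac1{2K}\sum_ku_ku_k^T,\qquad\Sigma_{21}=\frac{\theta u_1^T}{2K\sqrt m},\qquad(\Sigma_{22})_{ij}=\frac{\theta_i\theta_j}{2Km}\quad(i\ne j).$$
This gives the three structural claims.

The likelihood is polynomial in $\theta$. The score of one record is bounded, with coordinates $\mathbf 1\{k=1\}(y_j-\theta_j)/(1-\theta_j^2)$. The score of $Z$ is $\sum_iS_i$, where $S_i$ is the conditional mean of the $i$-th record's score given $Z$. The records are independent both before and after conditioning on $Z$. Therefore $\mathbb E\langle S_i,S_j\rangle=0$ for $i\ne j$.

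Let $r_i$ be the posterior probability that user $i$ has $k=1$. Then $\mathbb Er_i=1/K$, and $r_i\le\min\{1,e^\epsilon/K\}$ by (1). Given $Z$ and $k=1$, the law of $y$ has density in $[e^{-\epsilon},e^\epsilon]$ relative to its original law. Its relative entropy is thus at most $\min\{\epsilon,(e^\epsilon-1)^2\}\le L\epsilon_0^2$.

Since $y-\theta$ is $1$-sub-Gaussian, the entropy variational inequality bounds the squared shift of its mean by $2L\epsilon_0^2$. Hence $\|S_i\|^2\le4L\epsilon_0^2r_i^2$, and
$$\mathcal I\le4L\sigma^{-2}\min\{1/K,\ e^\epsilon/K^2\}\le4L/(K\rho)^2.$$
By (2), $\mathbb E\|\hat\theta-\theta\|^2\gtrsim(mK\rho)^2$. Apply this to $\hat\theta=2K\sqrt m\,\hat\Sigma_{21}u_1$. ∎

Without interaction, hiding the direction $u_1$ lets us keep the noise level $\sigma$ with a diagonal $\Sigma_{11}$.

**Lemma 4.** *Let $e^\epsilon\le d\le m$, $m\ge L$ and $m\sigma\sqrt d\le1$. There is a family of symmetric distributions on the unit ball with non-interactive Bayes risk $\gtrsim m\sigma^2$, for which $\Sigma_{11}$ and $\Sigma_{22}$ are diagonal and the entries of $\Sigma_{21}$ are at most $\sigma/\sqrt d$ in absolute value.*

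*Proof.* Choose $u\in\{\pm1\}^d$ and $v\in\{\pm1\}^m$ uniformly, and put $\gamma=m\sigma\sqrt d/L^2$. Draw $(y,y')\in\{\pm1\}^{d+m}$ with density $1+\gamma f_{u,v}$ relative to the uniform law, where
$$f_{u,v}(y,y')=\sin\big(\langle u,y\rangle/\sqrt d\big)\sin\big(\langle v,y'\rangle/\sqrt m\big).$$
The record is $(y/\sqrt d,y'/\sqrt m)/\sqrt2$. Its law is symmetric, and $y$ and $y'$ are each uniform.

With $t=d^{-1/2}$, the first sine has Fourier coefficient $\pm\sin^{|A|}t\,\cos^{d-|A|}t\prod_{j\in A}u_j$ on each set $A$ of odd size, and zero on the others. The second sine is similar. It follows that $\Sigma_{21}=c'\gamma vu^T/(dm)$, with $c'\in[1/18,1/2]$ depending only on $d$ and $m$.

Fix the public randomness and one user. Let $\phi(y,y')$ be the likelihood of her message, normalized to have mean one under the uniform law. Thus $e^{-\epsilon}\le\phi\le e^\epsilon$. Orthogonality of characters in $(u,v)$ gives
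$$\mathbb E_{u,v}\langle\phi,f_{u,v}\rangle^2\le\frac1{dm}\Big(\sum_{i,j}\langle\phi,y_iy_j'\rangle^2+\frac{\operatorname{Var}\phi}{d^2}\Big).\tag{5}$$

The bracket is at most $C\epsilon^2$. For $\epsilon\le1$, it is at most $2\operatorname{Var}\phi\le C\epsilon^2$. For $\epsilon>1$, first note that $\operatorname{Var}\phi\le e^\epsilon\le d$. Next let $g$ be a bilinear form in $(y,y')$ with $\|g\|_{L^2}=1$, and let $r=1+\epsilon$. Hölder's inequality and the hypercontractive bound $\|g\|_{L^r}\le r-1$ [21] give $\langle\phi,g\rangle\le e^{\epsilon/r}(r-1)\le e\epsilon$. By duality, the sum in (5) is at most $e^2\epsilon^2$.

Bound mutual information by the average $\chi^2$-divergence from the message law under uniform input. One message then carries at most $C\gamma^2\epsilon^2/(dm)$ nats about $(u,v)$. The messages are independent given $(u,v)$, so the transcript carries at most $Cm/L^2$.

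Suppose that $vu^T$ and $\tilde v\tilde u^T$ both lie within $\sqrt{dm}/4$ of one matrix. Testing their difference against $v$ and $u$ gives $|\langle v,\tilde v\rangle|\ge m/2$. So every ball of this radius has prior mass at most $2e^{-m/8}$. By Fano's inequality, any estimate misses $vu^T$ by $\sqrt{dm}/4$ with probability at least $1/2$. The risk is at least $c\gamma^2/(dm)\gtrsim m\sigma^2$. ∎

**Theorem 2.** *We have $\mathcal M^{\rm Nint}\gtrsim\psi_{\rm N}$ and $\mathcal M^{\rm Full}\gtrsim\psi_{\rm I}$.*

*Proof.* Apply Lemma 3 with $K=h=1$, $m=s$ and $\rho=\min\{\sigma,s^{-1/2}\}$. This family lies in $\mathcal P(s)$, so
$$\mathcal M^{\rm Full}\gtrsim1\wedge s\sigma^2.\tag{6}$$
Each remaining term of the two rates has the form $m_0\rho^2$:

| Case | Protocols | $\rho$ | $m_0$ |
|---|---|---|---|
| A | all | $\sigma$ | $\min\{p,\ s^{3/2}\tau/\sigma,\ \sqrt{s\tau}/\sigma\}$ |
| B | all | $\tau$ | $\min\{p,\ s^2,\ \sqrt{s\tau}/\tau\}$ |
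| C | non-interactive | $\sigma$ | $\min\{p,\ s^2\tau^2/\sigma^2,\ \sqrt{s\tau}/\sigma\}$ |

By (6), we may assume $m_0\rho^2\ge L^{30}s\sigma^2$. In Case A this implies $\sqrt s\,\tau\ge\sigma$. So in every case
$$m_0\le\min\{p,\ s^2\tau^2/\rho^2,\ \sqrt{s\tau}/\rho\}.\tag{7}$$
Together with the assumption, (7) gives $s\ge L$, $\tau\le1/L$ and $s\sigma^2\le1$.

Let $m=\lfloor m_0/L^{12}\rfloor\ge Ls$. Let $d$ be the least power of four with $\sqrt d\ge L^5m\rho/(s\tau)$. The right side is at least $\rho/\tau\ge1$, so $\sqrt d$ is at most twice it. From (7) we obtain
$$d\le m\le p/2,\qquad m\rho/\sqrt d\le s\tau/L^5,\qquad m\rho\sqrt d\le1/L^5.\tag{8}$$

In Case A we have $d\le s/2$, and we use Lemma 3 with $K=1$ and $h=d$. In Case B we have $\sqrt d\le s/2$, and we use Lemma 3 with $K=h=\sqrt d$. In both cases $Km\rho\le1$ by (8), and we let $\mathcal G$ consist of the blocks of $\Sigma_{11}$. In Case C we have $d\ge e^\epsilon$, and we use Lemma 4 with $\mathcal G$ empty.

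In all cases, the entry bounds outside $\mathcal G$ have row sums at most $2m\rho/\sqrt d$ and total at most $3m\rho\sqrt d$. Thus (4) holds. Theorem 1 gives $m_0\rho^2\lesssim\mathcal M+s\tau^2$, and (6) absorbs the last term. ∎

## 6. Matching Upper Bounds

We may assume $s\sigma^2\le L^{-C}$ for a large $C$, since otherwise the zero estimator suffices. Using $e^\epsilon\le n$, we then have $\sigma^2\le\tau$ and $1/(n\epsilon_0)\le\tau$.

Split the users into $L^{12}$ groups of size $n'\gtrsim n$. Each *query* uses a fresh group, whose members send one $\epsilon$-LDP message each. Privacy therefore holds for every dataset. We say that a query *returns* a random variable if its output can be coupled to equal that variable w.h.p. The analysis is carried out on these coupled variables.

### 6.1. Three Basic Queries

These queries adapt the Gaussian mechanism, unary encoding [22] and the sign mechanism of [7].

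**Lemma 5.** *Let $g$ be vector valued, with $\|g(X)\|\le B$ w.h.p.*

*(a) A query returns the group average of $g$ plus independent $N(0,\varsigma^2\mathrm{Id})$ noise, with $\varsigma\lesssim B\sigma$.*

*(b) Suppose that each user independently holds at most one item, and holds item $j$ with probability $\pi_j$. A query returns independent estimates $\hat\pi_j$. The law of $\hat\pi_j$ is determined by $\pi_j$, and $|\hat\pi_j-\pi_j|\lesssim\tau+\sigma\sqrt{\pi_j}$ w.h.p.*

*(c) A query returns $\mathbb Eg(X)+\Xi$, where $\Xi$ is centered and has variance $\lesssim v:=\sigma^2\mathbb E\|g(X)\|^2+\tau^2B^2$ in every unit direction. If $\|g\|\le B$ always, then $|\langle w,\Xi\rangle|\lesssim\sqrt v\,\|w\|$ w.h.p. for each fixed $w$.*

*Proof.* In (a) and (c), a user with $\|g(x)\|>B$ uses the value zero.

(a) Let $\varsigma_0=CB\sqrt L/\epsilon_0$. Clip the likelihood ratio of $N(g(x),\varsigma_0^2\mathrm{Id})$ to $N(0,\varsigma_0^2\mathrm{Id})$ into $[e^{-\epsilon_0/4},e^{\epsilon_0/4}]$. Renormalize, and sample from the resulting law. Any two such densities have ratio at most $e^{\epsilon_0}$. Under either Gaussian, clipping occurs with probability at most $2e^{-L}$. So the report is within total variation $Ce^{-L}$ of $N(g(x),\varsigma_0^2\mathrm{Id})$. Average the reports.

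(b) A user sends an independent bit for each item. The bit has mean $1/2$ for the item she holds, and mean $\vartheta=1/(1+e^\epsilon)$ for the others. This is $\epsilon$-LDP, and $1/2-\vartheta\ge c\epsilon_0$.

Draw a public $\mathrm{Poisson}(n'/2)$ number, which is at most $n'$ w.h.p. Users beyond this number act as if they hold nothing. Up to coupling, the item counts $N_j$ are then independent $\mathrm{Poisson}(n'\pi_j/2)$ variables. The bit totals are independent, with laws $\mathrm{Bin}(N_j,1/2)+\mathrm{Bin}((n'-N_j)_+,\vartheta)$. Subtract $n'\vartheta$ and divide by $(1/2-\vartheta)n'/2$. Bernstein's inequality gives the error bound.

(c) Give each user an independent public standard Gaussian vector $\xi$, and put $y=\|g(x)\|\operatorname{sgn}\langle\xi,g(x)\rangle$. Let $t$ be the least of the numbers $B2^{-k}$, $0\le k\le L$, with $t\ge|y|$. The user holds the item $t\operatorname{sgn}y$ with probability $|y|/t$, and sends bits as in (b), without Poisson sampling.

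Set $\hat y=\sum_jj(\mathrm{bit}_j-\vartheta)/(1/2-\vartheta)$, where $j$ ranges over the numbers $\pm B2^{-k}$. Given $x$ and $\xi$,
$$\mathbb E\hat y=y,\qquad|\hat y|\le CB/\epsilon_0,\qquad\mathbb E\hat y^2\le C(\|g(x)\|^2+e^{-\epsilon}B^2)/\epsilon_0^2.$$
Average the vectors $\sqrt{\pi/2}\,\hat y\xi$. If $\|g\|\le B$ always, this average is unbiased and has the stated variance. The moment form of Bernstein's inequality bounds its deviation by $L^C(\sqrt v+B/(n\epsilon_0))\lesssim\sqrt v$.

In general, define the coupled variable by adding $g(x)/n'$ for each user with $\|g(x)\|>B$. This correction vanishes w.h.p., restores unbiasedness, and has variance at most $\mathbb E\|g\|^2/n'$. ∎

### 6.2. A Non-Interactive Pilot Estimator

Let $\mathcal D(\lambda_0,b)$ be the set of matrices $S+R$ such that $\|S\|\le\lambda_0$ and every row and column of $R$ has $\ell_1$ norm at most $b$. Both $R$ and its entrywise absolute value then have spectral norm at most $b$. Membership in $\mathcal D(\lambda_0,b)$ passes to submatrices.

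**Lemma 6.** *Using $O(L^2)$ non-interactive queries, one can compute matrices $\Gamma_m$, $m\ge1$, with the following property w.h.p. Whenever $\Sigma_{ii}\le5/m$ for all $i\in I$,*
$$(\Sigma-\Gamma_m)_{II}\in\mathcal D(\lambda_0,b_m),\qquad\lambda_0=L^C\sigma\sqrt s,\qquad b_m=L^C\min\{s\tau,\sqrt{s\tau/m}\}.$$

*Proof.* For $0\le k\le k_0=\lceil\log_4s\rceil$, let $a_k=2^{-k}\sigma$. For ordered pairs $e=(i,j)$, draw independent public uniform variables $\omega_e\in[0,1]$. Define nested masks by $\chi_{k,e}=\mathbf 1\{\omega_e\le4^{-k}\}$. Put $f_e=\mathbb EX_i^2X_j^2$, so that $\sum_jf_{ij}\le\Sigma_{ii}$ and $\sum_ef_e\le1$.

*Measurements.* At level $k$ we measure the entries with $\chi_{k,e}=1$, splitting $x_ix_j$ by magnitude. For fixed $x$, the masked products of magnitude at most $2^{-k}$ form a vector of norm at most $\sqrt L\,2^{-k}$ w.h.p., by Chernoff's bound. Lemma 5(a) and Hoeffding's inequality estimate their means with entrywise error $\lesssim a_k$.

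Next take a dyadic $t$ with $2^{1-k}\le t\le\min\{1,2a_k/\tau\}$. At most $4^k$ products have magnitude in $(t/2,t]$, so w.h.p. at most $L$ of them lie in the mask. The user holds the item $(e,\operatorname{sgn}x_ix_j)$ with probability $|x_ix_j|/(tL)$ for each of these. If there are more than $L$, she holds nothing. Lemma 5(b) estimates this part of $\Sigma_e$ with error
$$\lesssim t\tau+t\sigma\sqrt{\mathbb P(|X_iX_j|>t/2)}\lesssim a_k+\sigma\sqrt{f_e}.$$

The products not covered by these ranges exceed $a_k/\tau$ in magnitude. Summing the measurements gives
$$Y_{k,e}=\Sigma_e+\beta_{k,e}+\zeta_{k,e},\qquad|\beta_{k,e}|\le\mathbf 1\{a_k<\tau\}\frac{\tau f_e}{a_k},\qquad|\zeta_{k,e}|\le\frac\kappa3\big(a_k+\sigma\sqrt{f_e}\big)\tag{9}$$
w.h.p., where $\kappa=L^C$.

Up to coupling, these values are the masked entries of a full array $(Y_{k,e})$ that satisfies (9) w.h.p. and is *independent of the masks*. To construct it, generate the averages, Gaussian noises, Poisson counts and bit totals of Lemma 5 for all pairs, ignoring overflow. Their laws do not involve the masks. Overflow changes the Poisson means by a negligible expected total, so the counts can be coupled to agree w.h.p. We condition on this array from now on.

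*Reconstruction.* Let $\Theta_k$ be $Y_k$ soft-thresholded at $\kappa a_k$. Let $D_k$ be $\Theta_k-\Theta_{k-1}$, clipped entrywise to $[-6\kappa a_k,6\kappa a_k]$. Since the masks are nested, we can compute
$$\hat\Sigma_k=\Theta_0+\sum_{r=1}^k4^r\chi_r\circ D_r.$$
Use primes for the same quantities with the biases $\beta$ removed. As $\beta_0=0$,
$$\hat\Sigma_k-\Sigma=\Big(\Theta_0+\sum_{r=1}^kD_r'-\Sigma\Big)+\sum_{r=1}^k(4^r\chi_r-1)\circ D_r'+\sum_{r=1}^k4^r\chi_r\circ(D_r-D_r').\tag{10}$$

Call $e$ *exceptional* if $f_e>1/s$. There are at most $s$ such pairs. For every other pair, $|\zeta_{r,e}|\le\kappa a_r$ at all levels. Hence $|\Theta'_{r,e}-\Sigma_e|\le2\kappa a_r$, clipping does not affect $D'_{r,e}$, and $\Theta'_{r,e}=0$ whenever $\Sigma_e=0$. We now bound the three terms of (10).

- The first term telescopes on non-exceptional pairs, where its absolute row and column sums are $\lesssim sa_k$. Its exceptional entries are at most $8\kappa\sigma$, so they have Frobenius norm $\lesssim\sigma\sqrt s$.
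- Each summand of the second term has independent centered entries, supported on at most $2s+1$ positions per row and column. They have variance at most $36\kappa^2\sigma^2$ and magnitude at most $12\kappa\sigma\sqrt s$. By matrix Bernstein, this term has norm $\lesssim\sigma\sqrt s$ w.h.p.
- The third term vanishes if $a_k\ge\tau$. In general, $|D_{r,e}-D'_{r,e}|\le\min\{12\kappa a_r,\ 2\tau f_e/a_r\}$. For each $r$, the $\ell_1$ norm of row or column $i$ is thus a sum of independent terms of size at most $48\kappa sa_k$, with total mean at most $2\tau\Sigma_{ii}/a_k$. It is $\lesssim sa_k+\tau\Sigma_{ii}/a_k$ w.h.p.

Set $\Gamma_m=\hat\Sigma_k$ for the largest $k\le k_0$ with $a_k\ge\min\{\tau,\sqrt{\tau/(sm)}\}$. If $a_k<\tau$, then $\tau/(ma_k)\le sa_k$. So the row and column sums above are, on $I$,
$$\lesssim sa_k\le2\min\{s\tau,\sqrt{s\tau/m}\}+\sigma\sqrt s.$$
Split the corresponding matrix in proportion to these two summands, and move the second part into $S$. ∎

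### 6.3. Refining One Block

In this subsection, $J\subseteq I$ are known index sets with $|J|\le2m$, $m\le p$ and $\|\Sigma_{II}\|\le10s/m$. We also know a matrix $\Gamma_0$ with
$$\Sigma_{IJ}\in\mathcal K:=\Gamma_0+\mathcal D(\lambda_0,b).$$
For $\Gamma\in\mathcal K$, the error $\Delta=\Sigma_{IJ}-\Gamma$ can be written as $S+R\in\mathcal D(2\lambda_0,2b)$.

**Lemma 7.** *One query, which does not depend on $I$, $J$ or $\mathcal K$, gives w.h.p. an estimate of $\Sigma_{IJ}$ with squared error $\lesssim s\sigma^2+\min\{p\sigma^2,b^2,b\sigma\sqrt m\}$.*

*Proof.* Apply Lemma 5(a) to $xx^T$, and call the result $Y$. Matrix Bernstein, the Gaussian operator norm bound and a union bound show that w.h.p.
$$\|(Y-\Sigma)_{HH'}\|\le L^C\sigma\sqrt{|H|+|H'|}\quad\text{for all }H,H'\subseteq[p].\tag{11}$$
Choose any $\Gamma\in\mathcal K$ that satisfies these constraints on $I\times J$ in place of $\Sigma$. Then $\|\Delta\|^2\lesssim p\sigma^2$ and $\|\Delta\|^2\lesssim s\sigma^2+b^2$. This suffices if $b\le\sigma\sqrt m$.

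Otherwise put $h=\lceil b\sqrt m/\sigma\rceil\ge m$. For a unit vector $u$, we have $\|Ru\|_1\le2b\sqrt{2m}$. Let $H$ index the $\min\{h,|I|\}$ entries of $Ru$ that are largest in absolute value. On $H$, the vector $\Delta u$ has norm $\lesssim\sigma\sqrt h$. Off $H$, it has norm $\lesssim\lambda_0+b\sqrt{m/h}$. Squaring gives the remaining bound. ∎

Interaction lets us spend users on a few directions at a time. Let $V\in\mathbb R^{J\times K}$ have orthonormal columns. The function $g(x)=x_Ix_J^TV$ satisfies $\|g\|_F\le1$ and $\mathbb E\|g\|_F^2\le10Ks/m$. Lemma 5(c) therefore returns
$$\Sigma_{IJ}V+\Xi,\quad\text{with noise level }\lesssim\nu_K\text{ in each direction},\qquad\nu_K^2:=Ks\sigma^2/m+\tau^2.\tag{12}$$

**Lemma 8.** *Let $\Gamma$ be known, with $\|\Delta\|\le2\Lambda$, and let $\Lambda\ge L^C\nu_K\sqrt m$ for a large $C$. Two successive queries return an unbiased estimate of $\Delta^T\Delta V$ with variance $\lesssim\Lambda^2\nu_K^2$ in every unit direction.*

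*Proof.* From (12), form $Y=\Delta V+\Xi$. Apply Lemma 5(c) to $g(x)=x_Jx_I^TY$ with $B=3\Lambda$. This is allowed because, for each $x$, w.h.p. $\|\Xi^Tx_I\|\lesssim\nu_K\sqrt K$, and $K\le2m$. Averaging over $\Xi$ as well as $X$,
$$\mathbb E\|g(X)\|_F^2\le\mathbb E\operatorname{tr}(Y^T\Sigma_{II}Y)\lesssim K\Lambda^2s/m+K\nu_K^2\lesssim K\Lambda^2s/m.$$
After subtracting $\Gamma^TY$, we have $\Delta^T\Delta V+\Delta^T\Xi+\Xi'$, where $\Xi'$ is centered given $\Xi$. Both noise terms have the stated variance. ∎

Define the target accuracy $\lambda$ by
$$\lambda^2=\lambda_0^2+b\sigma\sqrt s+\min\{p\tau^2,\ b^2,\ b\tau\sqrt m\}.$$
If $b\le\tau\sqrt m$, the minimum is $b^2$ and $\Gamma_0$ already has error at most $2\lambda$. For the next two proofs we therefore assume $b>\tau\sqrt m$. Then $b^2$ can be dropped from the minimum, and $m\tau^2\le\lambda^2$.

**Lemma 9.** *Let $\mathcal K'\subseteq\mathcal K$ be a known set of spectral diameter at most $2\Lambda$ that contains $\Sigma_{IJ}$. Given a matrix $U$, we can use $O(L)$ queries to find $\Gamma\in\mathcal K'$ such that w.h.p.*
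$$\|\Delta U\|_F^2\le(L^C\lambda^2+4\Lambda^2/L)\|U\|_F^2.$$

*Proof.* The eigenvalues of $UU^T$ below $\|U\|_F^2/(pL)$ contribute at most $4\Lambda^2\|U\|_F^2/L$. Divide the others into $O(L)$ dyadic groups. It suffices to ensure $\|\Delta V\|_F^2\lesssim K\lambda^2$ for each group, where $V$ holds its $K$ eigenvectors.

Query (12) for each $V$, and call the answer $Y$. Let $V_j$ be row $j$ of $V$. Choose $\Gamma\in\mathcal K'$ such that
$$|((Y-\Gamma V)V^T)_{ij}|\le L^C\nu_K\|V_j\|$$
for all $i,j$ and all groups. The true block is feasible w.h.p. If nothing is feasible, choose any point of $\mathcal K'$.

We obtain $|(\Delta VV^T)_{ij}|\lesssim\nu_K\|V_j\|$. Summing squares gives $\|\Delta V\|_F^2\lesssim pK\nu_K^2$. Since $\sum_j\|V_j\|\le\sqrt{2mK}$, we also have
$$\|\Delta V\|_F^2=\langle SV,\Delta V\rangle+\langle R,\Delta VV^T\rangle\lesssim\lambda_0\sqrt K\|\Delta V\|_F+b\nu_K\sqrt{mK}.$$
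Thus
$$\|\Delta V\|_F^2/K\lesssim\lambda_0^2+\min\{p\nu_K^2,\ b\nu_K\sqrt{m/K}\}.$$
If $Ks\sigma^2/m\ge\tau^2$, the minimum is at most $2b\sigma\sqrt s$. Otherwise it is at most $2\min\{p\tau^2,b\tau\sqrt m\}$. ∎

**Lemma 10.** *Using $O(L^{10})$ sequential queries, one can estimate $\Sigma_{IJ}$ with error $\lesssim\lambda$ w.h.p.*

*Proof.* Suppose that we have an estimate with error at most $\Lambda$, where $\Lambda\ge L^{C_1}\lambda$ and $C_1$ is a sufficiently large constant. We show how to halve this bound. Starting from the zero matrix and $\Lambda=1$, at most $L$ halvings prove the lemma.

Let $\mathcal K'$ be the part of $\mathcal K$ within distance $\Lambda$ of the current estimate. We choose $\Gamma^{(1)},\dots,\Gamma^{(L^2)}\in\mathcal K'$ in turn. With $\Delta_t=\Sigma_{IJ}-\Gamma^{(t)}$, put
$$M_t=\frac{\Delta_t^T\Delta_t}{4\Lambda^2}\preceq\mathrm{Id},\qquad A_t=\sum_{t'<t}M_{t'},\qquad W_t=\frac{e^{A_t}}{\operatorname{tr}e^{A_t}}.$$
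Steps 1 and 2 ensure that, conditionally on the earlier rounds,
$$\mathbb E\langle M_t,W_t\rangle\le C/L.\tag{13}$$

*Step 1: sampling directions from $W_t$.* Let $d=|J|$, $r=L^4$, $F=\mathrm{Id}+A_t/(2r)$ and $h_k=\operatorname{tr}F^{2k}$. Since $\|A_t\|\le L^2$,
$$e^{-1/4}e^{A_t}\preceq F^{2r}\preceq e^{A_t}.\tag{14}$$
Put $T=\lceil L^2(1+b^2/\Lambda^2)\rceil$. As $sb^2\sigma^2\le\lambda^4$, we have $m\nu_T^2=sT\sigma^2+m\tau^2\le5L^2\lambda^2$.

Draw $U_0\in\mathbb R^{d\times T}$ with independent $N(0,1/T)$ entries. Given $U_k$, let $V$ be an orthonormal basis of its column space, which has dimension at most $T$. Estimate each $M_{t'}V$, $t'<t$, by Lemma 8, and multiply on the right by $V^TU_k$. This produces
$$U_{k+1}=FU_k+\Xi_k,\qquad\mathbb E[\Xi_k\mid\text{past}]=0,\qquad\mathbb E[\Xi_k\Xi_k^T\mid\text{past}]\preceq\frac{\|U_k\|_F^2}{L^5d}\,\mathrm{Id}.$$
The last bound uses $d\nu_T^2/\Lambda^2\le10L^{2-2C_1}$.

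Let $\mathcal E_k=\mathbb E\|U_k-F^kU_0\|_F^2$. Orthogonality of martingale increments gives $\mathbb E\|U_k\|_F^2=h_k+\mathcal E_k$ and
$$\mathcal E_k\le\frac1{L^5d}\sum_{j<k}h_{k-1-j}(h_j+\mathcal E_j).$$
Chebyshev's sum inequality gives $h_ih_j\le d\,h_{i+j}$, and $h_k$ is nondecreasing. By induction, $\mathcal E_k\le2kh_k/L^5$ for $k\le r$. Writing $U=U_r$ and $G=F^rU_0$, we get
$$\mathbb E\|U-G\|_F^2\le2h_r/L,\qquad\mathbb E\|U\|_F^2\le2h_r,\qquad\mathbb E\|G\|_F^2=h_r.\tag{15}$$

*Step 2: fitting these directions.* Obtain $\Gamma^{(t)}$ by applying Lemma 9 to $U$, and write $\Delta_t=S+R$. The columns of $G$ are independent $N(0,F^{2r}/T)$ vectors. Inequality (3) is uniform in $v$, so it applies to the rows of $R$ even though they depend on $G$.

The vector $((F^{2r})_{jj}^{1/2})_j$ has norm $\sqrt{h_r}$, and the entrywise absolute value of $R$ has norm at most $2b$. Taking the Euclidean norm of (3) over the rows gives, w.h.p.,
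$$\|RF^r\|_F\le4\|RG\|_F+Cb\sqrt{h_r\log p/T}\le4\|RG\|_F+C\Lambda\sqrt{h_r/L}.$$
Consequently,
$$\|\Delta_tF^r\|_F\le2\lambda_0\sqrt{h_r}+4\|\Delta_tU\|_F+8\Lambda\|U-G\|_F+8\lambda_0\|G\|_F+C\Lambda\sqrt{h_r/L}.$$
By Lemma 9 and (15), the second moment of the right side, restricted to the good events, is at most $C\Lambda^2h_r/L$. By (14), $\langle M_t,W_t\rangle\le\|\Delta_tF^r\|_F^2/(\Lambda^2h_r)$. On the negligible remaining event, $\langle M_t,W_t\rangle\le1$. This proves (13).

*Step 3: averaging.* The Golden–Thompson inequality and $e^{M_t}\preceq\mathrm{Id}+2M_t$ give
$$\operatorname{tr}e^{A_{t+1}}\le(1+2\langle M_t,W_t\rangle)\operatorname{tr}e^{A_t}.$$
Thus $\mathbb E\|A_{L^2+1}\|\le\log p+CL$. Let $\bar\Gamma$ be the average of the $\Gamma^{(t)}$. By convexity,
$$\mathbb E\|\Sigma_{IJ}-\bar\Gamma\|^2\le4\Lambda^2L^{-2}\,\mathbb E\|A_{L^2+1}\|\le C\Lambda^2/L.$$
For large $C_0$, the error is at most $\Lambda/6$ with probability at least $0.8$.

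Run the procedure $L$ times independently, and select an output within $\Lambda/3$ of more than half of the outputs. W.h.p. such an output exists and has error at most $\Lambda/2$. Each round uses $O(L^6)$ queries, so each halving uses $O(L^9)$. ∎

### 6.4. The Minimax Rates

**Theorem 3.** *We have $\mathcal M^{\rm Nint}\lesssim\psi_{\rm N}$ and $\mathcal M^{\rm Int}\lesssim\psi_{\rm I}$. Hence, up to powers of $\log(np)$, the risk $\mathcal M^{\rm Nint}$ equals $\psi_{\rm N}$, and both $\mathcal M^{\rm Int}$ and $\mathcal M^{\rm Full}$ equal $\psi_{\rm I}$.*

*Proof.* Apply Lemma 5(b), letting a user hold item $i$ with probability $x_i^2$. Since $\sigma^2\le\tau$, w.h.p. every $i$ satisfies $|\hat\pi_i-\Sigma_{ii}|\le\Sigma_{ii}/2+\eta$, where $\eta=L^C\tau\le1/4$.

Let $m_*$ be the largest power of two not exceeding $\min\{p,1/(4\eta)\}$. For $m=1,2,4,\dots,m_*$, put $I_m=\{i:\hat\pi_i\le2/m\}$. Put $J_m=I_m\setminus I_{2m}$ for $m<m_*$, and $J_{m_*}=I_{m_*}$.

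Then $I_1=[p]$, and $\Sigma_{ii}\le5/m$ on $I_m$. Positive semidefiniteness and sparsity give $\|\Sigma_{I_mI_m}\|\le10s/m$. For $m<m_*$, we have $\Sigma_{ii}\ge1/(2m)$ on $J_m$, so $\operatorname{tr}\Sigma\le1$ gives $|J_m|\le2m$.

If $|J_{m_*}|>2m_*$, then $m_*>1/(8\eta)$ and $b_{m_*}\lesssim\tau\sqrt s$. In that case Lemma 6 already estimates the last block with squared error $\lesssim s\sigma^2$. Every other block $I_m\times J_m$ satisfies the assumptions of Section 6.3 with $b=b_m$.

Apply Lemma 7 in the non-interactive model, where all queries are fixed in advance. Apply Lemma 10 in the sequential model. Substituting $b_m\lesssim s\tau$ and $b_m\sqrt m\lesssim\sqrt{s\tau}$, the respective squared errors are
$$\lesssim s\sigma^2+\min\{p\sigma^2,s^2\tau^2,\sigma\sqrt{s\tau}\},\tag{16}$$
$$\lesssim s\sigma^2+s^{3/2}\sigma\tau+\min\{p\tau^2,s^2\tau^2,\tau\sqrt{s\tau}\}.\tag{17}$$

The blocks $I_m\times J_m$, together with the transposed sub-blocks $J_m\times I_{2m}$ for $m<m_*$, partition $[p]^2$ into $O(L)$ pieces. So (16) and (17) hold for the whole matrix, and we have used $O(L^{11})$ groups. Rescaling the output to norm at most one turns these into bounds in expectation.

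Bound (16) gives $\psi_{\rm N}$. A sequential protocol may use whichever of (16) and (17) is smaller, and this gives $\psi_{\rm I}$. ∎

**Corollary 1.** *We always have $\mathcal M^{\rm Nint}\lesssim e^\epsilon\mathcal M^{\rm Full}$. This factor is attained, up to logarithms, when $e^\epsilon\asymp n^{1/15}$, $s\asymp n^{1/5}$ and $p\asymp n^{1/3}$. In that case*
$$\mathcal M^{\rm Nint}=\tilde\Theta(n^{-2/3}),\qquad\mathcal M^{\rm Int}=\tilde\Theta(n^{-11/15}).$$
*For the same $\epsilon$ and $s$, and $n\le p\le n^{O(1)}$, the two risks are $\tilde\Theta(n^{-2/3})$ and $\tilde\Theta(n^{-7/10})$.*

*Proof.* The last minimum in $\psi_{\rm I}$ is at least $e^{-\epsilon}$ times the minimum in $\psi_{\rm N}$. The examples follow by substituting $\sigma^2=n^{-1}$ and $\tau^2\asymp n^{-16/15}$. ∎

**Remark 1 (Comparison with [1]).** The class in [1] has sub-Gaussian tails and allows $\|X\|>1$ with probability $e^{-\Omega(p)}$. For a fixed sub-Gaussian parameter and $p\ge n$, our rates hold for that class too.

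For the lower bounds, mix the hard distributions with a sufficiently large constant mass at zero. For the upper bounds, note that $Q=\mathbb E[XX^T\mathbf 1\{\|X\|>1\}]$ has trace $e^{-\Omega(p)}$. Move the mass outside the ball to zero, add atoms at the unit eigenvectors of $Q$ weighted by its eigenvalues, and normalize. The new law has second moment $\Sigma/(1+\operatorname{tr}Q)$, lies in $\mathcal P(s)$, and is exponentially close to the old law.

For $\epsilon\le1$ and $n\le p\le n^{O(1)}$, the rate in [1, Theorem 4] is therefore correct up to logarithms when $s\lesssim(n\epsilon^2)^{1/6}$. It fails for polynomially larger $s$. The proof there treats $\chi^2$-divergence as multiplicative in its equation (10), and its Lemma 7 omits the scale factor $c\le1/(10p)$.

The stated range is too wide even without public randomness. Choose any $s$-sparse positive semidefinite $\hat\Sigma$ of trace at most one that satisfies (11). At most $2m$ coordinates have a diagonal entry above $1/m$ in $\Sigma$ or $\hat\Sigma$. The error on their principal block is $\lesssim\sigma\sqrt m$, and positivity bounds the rest by $C\sqrt{s/m}$. Taking $m\asymp\sqrt s/\sigma$ gives risk $\lesssim\sigma\sqrt s$. For constant $\epsilon$ and $s=n^{2/5}$, this is polynomially below $s^2\sigma^2$.

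## 7. Conclusion and Discussion

We have determined the risk of locally private sparse covariance estimation for $0<\epsilon\le\log n$ in all three models of interaction. When $\epsilon$ is large, sequential interaction can give a polynomial gain. Allowing users to speak repeatedly gains at most logarithmic factors beyond that.

Several questions remain. Our bounds do not identify the logarithmic factors, including the factor $\log p$ in [1], and they do not cover $\epsilon>\log n$. The optimal non-interactive protocol uses public randomness and exponentially many constraints, and we do not know whether either is necessary. We also do not know whether a constant number of rounds can attain $\psi_{\rm I}$.
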